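# A Short Derivation of the Two Transport Regimes of a Persistent Random Walk on Dendritic Trees with Long Segments

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, self-contained derivation is given of the main result of Basnarkov's model of mRNA transport in dendritic trees. On a single segment, one $2\times2$ matrix exponential yields the traversal and return probabilities and their conditional mean times. On the tree, cutting each trajectory at its last visits expresses the conditional mean first-passage time to a synapse exactly as a sum along the path from the soma. For unequal persistence probabilities, bounded node degrees and sufficiently long segments, one induction then gives both transport regimes. Under anterograde dominance, the time is proportional to the soma-to-synapse distance. Under retrograde dominance, it is a waiting time common to all synapses plus a term proportional to the distance. In both cases the error is at most a constant per segment of the path. For a fixed tree shape with growing segments, the common waiting time is found asymptotically. It dominates the time to a given synapse exactly when the distance to that synapse is negligible on the scale of an explicit exponential of the shortest soma-to-synapse distance.

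## 1 Introduction

Neurons supply distant synapses with messenger RNA (mRNA) by motor-driven transport along dendrites (Hirokawa 2006). The cargo alternates between runs and pauses and often changes direction (Song et al. 2018). A basic question is how long it takes to arrive at a particular synapse, given that it arrives there. This quantity is the conditional mean first-passage time (CMFPT).

Such times have been studied for intermittent search on trees (Newby and Bressloff 2009) and for diffusion on graphs (Bénichou and Desbois 2009). On an interval, Laplace-transformed backward equations are a standard tool (Redner 2001). They have been applied to run-and-tumble motion with asymmetry (Sarmiento et al. 2025) and with pauses (Grange and Yuan 2025).

The closest work is that of Basnarkov (2026), who describes each dendritic segment by a Persistent Telegraph Process with Pauses (PTPP) and joins the segments into a semi-Markov chain. His main finding is that long segments produce two regimes. When retrograde persistence is stronger, the CMFPT is almost the same for all synapses. When anterograde persistence is stronger, it is proportional to the distance from the soma, with an explicit slope. His derivation solves forced differential systems for each endpoint, repeats the calculation for symmetric persistence, and differentiates a matrix inverse on the tree. The regimes are then reached by two separate approximations: quasi-stationarity in the first case and one-way motion in the second.

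Here we prove these results with one homogeneous differential system and one decomposition of trajectories. The decomposition assigns to each node a waiting time that does not depend on the target. On long segments, this time is bounded at every node that can be left in the more persistent direction. The only node without such an exit is the soma under retrograde dominance, which accounts for the difference between the regimes. No forced system or estimate of the eigenvalues of the chain is needed.

The tools are classical. Cutting a walk at its last visits underlies loop erasure (Lawler and Limic 2010) and the separation of looping and direct-transit times (Berezhkovskii et al. 2017). The recursion for closed walks is the usual continued fraction on a tree (Gerl 1984; Woess 2009). The model, the slopes and the identification of the regimes are due to Basnarkov. Our contribution is the shorter proof and its error bounds, together with the asymptotic size of the common waiting time.

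Basnarkov states the regimes as approximations, and one of them needs a qualification when read as a limit. In the retrograde regime, the CMFPTs agree in ratio only if no synapse is exponentially farther away than the nearest one. For a fixed tree shape we give the necessary and sufficient condition. It holds whenever a given tree is enlarged by a common factor tending to infinity.

Section 2 contains the model and all proofs, with the precise main result in Section 2.5. Section 3 evaluates the formulas, and Section 4 concludes.

## 2 Theoretical Model

### 2.1 PTPP model on a dendritic segment

Fix $\lambda,\mu,v>0$ and $\alpha,\beta\in[0,1)$. The cargo runs at speed $v$ for an exponential time of rate $\lambda$, and then pauses for an exponential time of rate $\mu$. After the pause it keeps its direction with probability $\alpha$ if that direction was anterograde ($+$), and with probability $\beta$ if it was retrograde ($-$). Put

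$$
A=\frac{(1-\alpha)\lambda}{v},\quad B=\frac{(1-\beta)\lambda}{v},\quad k=A-B,\quad \rho=\frac{\lambda}{\mu},\quad u=\frac{1+\rho}{v}.
$$

Thus $k>0$ means $\beta>\alpha$.

Let $T$ be the exit time from $[0,l]$ and $E\in\{0,l\}$ the exit point. Each run leaves the segment with probability at least $e^{-\lambda l/v}$, so $T$ has a finite mean. For cargo entering at $0$ in a positive run, let $\Phi^0(z)$ and $\Phi^l(z)$ be the expectations of $e^{-zT}$, $z\ge0$, restricted to return and to traversal. The corresponding probabilities and CMFPTs are

$$
p^E=\Phi^E(0),\qquad c^E=-(\log\Phi^E)'(0). \tag{1}
$$

Primes always denote derivatives in $z$. A bar denotes entry from the other end, which amounts to exchanging $\alpha$ and $\beta$.

Given numbers $b_0,b_l$, let $f_\pm(x)$ be the expectation of $e^{-zT}b_E$ for a run starting at $x$ in direction $\pm$. A pause contributes the factor $m=\mu/(\mu+z)$. Conditioning on the end of the first run gives

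$$
f_+(x)=e^{-(\lambda+z)(l-x)/v}b_l+\frac{\lambda m}{v}\int_x^l e^{-(\lambda+z)(\xi-x)/v}\,[\alpha f_+(\xi)+(1-\alpha)f_-(\xi)]\,d\xi
$$

and the mirror equation for $f_-$. The bounded functions $f_\pm$ are therefore continuously differentiable, with $f_+(l)=b_l$, $f_-(0)=b_0$ and

$$
\begin{aligned}
v\,\partial_xf_+&=(\lambda+z)f_+-\lambda m\,[\alpha f_++(1-\alpha)f_-],\\
-v\,\partial_xf_-&=(\lambda+z)f_--\lambda m\,[(1-\beta)f_++\beta f_-].
\end{aligned}
$$

Since $(\lambda+z)/m=\lambda+vuz+z^2/\mu$, the column vector $\mathbf f=(f_+,f_-)$ satisfies

$$
\partial_x\mathbf f=m\Big(\frac k2\,\mathbf I+\mathbf K\Big)\mathbf f,\qquad
\mathbf K=\begin{bmatrix}\sigma&-A\\ B&-\sigma\end{bmatrix},\qquad
\sigma=\frac{A+B}{2}+uz+\frac{z^2}{\mu v}.
$$

Now $\mathbf K^2=\theta^2\mathbf I$, where $\theta=\sqrt{\sigma^2-AB}$. Hence

$$
\mathbf f(x)=e^{kmx/2}\Big[\cosh(\theta mx)\,\mathbf I+\frac{\sinh(\theta mx)}{\theta}\,\mathbf K\Big]\mathbf f(0), \tag{2}
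$$

with values at $\theta=0$ taken by continuity. The first row of (2) at $x=l$ is one linear equation for the only unknown, $f_+(0)$. Taking $(b_0,b_l)=(1,0)$ and $(0,1)$ gives

$$
\Phi^0=\frac{A}{\sigma+\theta\coth(\theta ml)},\qquad
\Phi^l=\Phi^0\,\frac{\theta\,e^{-kml/2}}{A\sinh(\theta ml)}. \tag{3}
$$

With $\mathbf f(0)$ known, (2) also covers every interior starting point.

Exchanging $A$ and $B$ preserves $\sigma$ and $\theta$ and reverses the sign of $k$. Therefore

$$
\overline\Phi^{\,0}=\frac BA\,\Phi^0,\qquad \overline\Phi^{\,l}=e^{kml}\,\Phi^l. \tag{4}
$$

### 2.2 Traversal and return probabilities

At $z=0$ one has $m=1$, $\sigma=(A+B)/2$ and $\theta=h$, where $h=|k|/2$. Equations (3) and (4) become

$$
p^l=\frac{k}{Ae^{kl}-B},\qquad p^0=1-p^l,\qquad \overline p^{\,l}=e^{kl}p^l,
$$

with $p^l=1/(1+Al)$ when $k=0$.

For $k\neq0$, call the direction with the larger persistence probability *favored*. Its traversal probability is

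$$
q(l)=\frac{|k|}{\max(A,B)-\min(A,B)\,e^{-|k|l}}\in[\kappa,1],\qquad \kappa=\frac{|k|}{\max(A,B)}, \tag{5}
$$

and $q(l)\to\kappa$ as $l\to\infty$. In the other direction, the traversal probability is $e^{-|k|l}q(l)$.

### 2.3 Conditional mean first-passage times

By (1), the times are logarithmic derivatives of (3). At $z=0$ we have $m'=-1/\mu$, $\sigma'=u$ and $(\theta^2)'=u(A+B)$.

For $\alpha\ne\beta$, define

$$
S_{\rm ant}=\frac{u(A+B)}{|k|}=\frac{(1+\rho)(2-\alpha-\beta)}{v|\alpha-\beta|},
$$

$$
S_{\rm ret}=S_{\rm ant}-\frac{|k|}{\mu}=\frac{(1+\rho)(2-\alpha-\beta)-\rho(\beta-\alpha)^2}{v|\alpha-\beta|}.
$$

Then $\theta'=S_{\rm ant}$ and $(\theta m)'=R$ at $z=0$, where $R=S_{\rm ant}-h/\mu$. Thus

$$
\begin{aligned}
c^0&=\frac{u+S_{\rm ant}\coth(hl)-Rhl/\sinh^2(hl)}{(A+B)/2+h\coth(hl)},\\
c^l&=c^0+Rl\coth(hl)-\frac{kl}{2\mu}-\frac{S_{\rm ant}}{h}.
\end{aligned} \tag{6}
$$

As $l\to\infty$, $\coth(hl)$ tends to $1$ exponentially fast. Consequently

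$$
c^0\to\frac uh,\qquad
c^l=\begin{cases}S_{\rm ret}\,l+O(1),&\beta>\alpha,\\ S_{\rm ant}\,l+O(1),&\alpha>\beta.\end{cases} \tag{7}
$$

For $\alpha=\beta$, we have $\theta^2=2Auz+O(z^2)$. In (3), use

$$
\theta\coth(\theta ml)=\frac1{ml}+\frac{\theta^2ml}{3}+O(\theta^4),\qquad
\frac{\sinh(\theta ml)}{\theta}=ml\Big(1+\frac{\theta^2m^2l^2}{6}+O(\theta^4)\Big).
$$

The same differentiation now gives a traversal time that grows quadratically:

$$
c^0=\frac{1/\mu+ul+\tfrac23Aul^2}{1+Al},\qquad c^l=c^0-\frac1\mu+\frac{Aul^2}{3}.
$$

Finally, in all cases, (4) gives

$$
\overline c^{\,0}=c^0,\qquad \overline c^{\,l}=c^l+\frac{kl}{\mu}. \tag{8}
$$

So, at every length, successful traversal in the less persistent direction is faster on average by exactly $|k|l/\mu$. This is the counterintuitive effect found by Basnarkov. It vanishes as the pauses become instantaneous, in line with the equality of uphill and downhill translocation times for diffusion (Berezhkovskii et al. 2006).

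### 2.4 Semi-Markov model on the dendritic tree

The neuron is a finite tree rooted at the soma $S$. Leaves other than the root are absorbing synapses, and all remaining nodes are transient. At a transient node $i$ of degree $d_i$, the cargo enters an incident segment chosen uniformly at random. For a neighbor $j$, the transition probability $p_{ij}$ is the traversal probability divided by $d_i$, and the mean sojourn time $c_{ij}$ is the traversal CMFPT.

The remaining probability $p_{ii}$ belongs to a loop. Its mean duration $c_{ii}$ is an average of the return times $c^0$ of the incident segments. We allow any averaging weights. This covers both the equal weights used by Basnarkov and weights proportional to the return probabilities.

Let $\pi_{is}$ be the probability of absorption at the synapse $s$ from $i$, let $\gamma_{is}$ be the CMFPT, and put $\omega_{is}=\pi_{is}\gamma_{is}$. The chain is finite and absorbing, so its number of steps has a geometric tail. All the series below, and their derivatives, therefore converge for $z\ge0$.

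Conditioning on the first step gives $\omega_{is}=\sum_jp_{ij}(c_{ij}\pi_{js}+\omega_{js})$, where $\pi_{js}=\delta_{js}$ and $\omega_{js}=0$ at absorbing $j$. If $\mathbf Q$ is the transient block of the transition matrix, this is already Basnarkov's formula for $\boldsymbol\Omega=(\omega_{is})$:

$$
\boldsymbol\Omega=\mathbf N\mathbf D,\qquad \mathbf N=(\mathbf I-\mathbf Q)^{-1},\qquad D_{is}=\sum_jp_{ij}c_{ij}\pi_{js}.
$$

Summing over $s$ gives the unconditional mean absorption time from the soma,

$$
M=\sum_s\pi_{Ss}\gamma_{Ss}=\sum_iN_{Si}\sum_jp_{ij}c_{ij}. \tag{9}
$$

We now use the tree structure. Like Basnarkov, give a step the weight $a_{ij}(z)=p_{ij}e^{-zc_{ij}}$, and give a walk the product of the weights of its steps. If $F_s(z)$ is the total weight of walks from $S$ stopped on absorption at $s$, then

$$
\pi_{Ss}=F_s(0),\qquad \gamma_{Ss}=-(\log F_s)'(0).
$$

For transient $i$, let $G_i(z)$ be the total weight of closed walks at $i$ that stay in the subtree rooted at $i$, including the empty walk. Put

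$$
g_i=G_i(0)\ge1,\qquad t_i=-(\log G_i)'(0)\ge0.
$$

Let $\mathcal P_s$ be the set of edges $(i,j)$ on the path from $S$ to $s$, directed away from the soma. Cut a walk from $S$ to $s$ at its last visit to $S$. The first piece is a closed walk at $S$. The next step follows $\mathcal P_s$, and afterwards the walk stays in the subtree it has just entered. Repeating the cut at each node of the path decomposes the walk uniquely into closed walks and path edges. Conversely, any choice of these closed walks gives a walk from $S$ to $s$. Hence $F_s=\prod_{(i,j)\in\mathcal P_s}G_i\,a_{ij}$, and so

$$
\boxed{\;\pi_{Ss}=\prod_{(i,j)\in\mathcal P_s}g_i\,p_{ij},\qquad
\gamma_{Ss}=\sum_{(i,j)\in\mathcal P_s}(t_i+c_{ij}).\;} \tag{10}
$$

These identities are exact, and the waiting times $t_i$ do not depend on the target.

A closed walk counted by $G_i$ is a sequence of excursions from $i$. Each excursion is either a loop, or a step to a transient child $j$ followed by a closed walk in the subtree of $j$ and a step back. Summing the geometric series gives $1/G_i=1-a_{ii}-\sum_ja_{ij}G_ja_{ji}$. Its value and derivative at $z=0$ give

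$$
\frac1{g_i}=1-p_{ii}-\sum_jp_{ij}p_{ji}\,g_j, \tag{11}
$$

$$
\frac{t_i}{g_i}=p_{ii}c_{ii}+\sum_jp_{ij}p_{ji}\,g_j\,(c_{ij}+t_j+c_{ji}), \tag{12}
$$

where both sums run over the transient children of $i$.

### 2.5 Asymptotic regimes

Let $L_s$ be the length of the path $\mathcal P_s$ and $n_s$ its number of segments. Put $L_{\min}=\min_sL_s$.

**Main result.** *Fix $\lambda,\mu,v>0$, distinct $\alpha,\beta\in[0,1)$, and a bound $\Delta$ on the node degrees. There is a length $l_0$ such that, for every tree whose segments all have length at least $l_0$ and every synapse $s$,*

$$
\gamma_{Ss}=t_S+S_{\rm ret}L_s+O(n_s)\qquad\text{if }\beta>\alpha, \tag{13}
$$

$$
\gamma_{Ss}=S_{\rm ant}L_s+O(n_s)\qquad\text{if }\alpha>\beta. \tag{14}
$$

*The length $l_0$ and the implied constants depend only on $\lambda,\mu,v,\alpha,\beta,\Delta$.*

*Suppose further that $\beta>\alpha$, that the shape of the tree is fixed, and that all segment lengths tend to infinity at arbitrary rates. With $Z=\sum_se^{-kL_s}$,*

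$$
\pi_{Ss}\sim\frac{e^{-kL_s}}{Z},\qquad M\sim t_S\sim\frac{2uA\,d_S}{k^2Z}, \tag{15}
$$

*and $\gamma_{Ss}\sim M$ if and only if $L_se^{-kL_{\min}}\to0$.*

Both regimes rest on one bound for $t_i$. A round trip along a segment always includes one traversal against the favored direction, so the sums in (11) and (12) are small.

Set $H=2\Delta/\kappa$, $\varepsilon=1/(2H^2)$ and $C=2u/h$. By (7) and (8), we can choose $l_0$ so that, for all $l\ge l_0$,

$$
c^0\le C,\qquad e^{-|k|l}\le\varepsilon,\qquad e^{-|k|l}\,(c^l+\overline c^{\,l})\le\varepsilon C.
$$

A segment of length $l$ has $p_{ij}p_{ji}\le e^{-|k|l}/d_i$. Therefore, at every transient node,

$$
c_{ii}\le C,\qquad \sum_jp_{ij}p_{ji}\le\varepsilon,\qquad \sum_jp_{ij}p_{ji}(c_{ij}+c_{ji})\le\varepsilon C.
$$

We claim that every transient node with an exit in the favored direction satisfies

$$
g_i\le H,\qquad t_i\le(2H+1)C. \tag{16}
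$$

Every transient node other than the soma has a parent and a child, so it has such an exit. By induction from the leaves, we may thus assume (16) for all transient children of $i$. If there are none, the sums are empty. The favored exit gives $1-p_{ii}\ge\kappa/\Delta=2/H$ by (5). Then (11) and (12) give

$$
\frac1{g_i}\ge\frac2H-\varepsilon H\ge\frac1H,\qquad
t_i\le H\big[C+\varepsilon HC+\varepsilon H(2H+1)C\big]=(2H+1)C,
$$

which proves (16).

#### 2.5.1 Retrograde dominance regime

Let $\beta>\alpha$. In (10), each $t_i$ other than $t_S$ is bounded by (16). By (7), each $c_{ij}$ differs by a bounded amount from $S_{\rm ret}$ times the segment length. This proves (13).

Now fix the shape and let all lengths tend to infinity. By (5), a step to the parent has probability tending to $\kappa/d_i$, while a step to a child along a segment of length $l$ has $p_{ij}\sim\kappa e^{-kl}/d_i$. By (7), (8) and (16), the sums in (11) and (12) tend to zero. Hence

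$$
g_i\to\frac{d_i}{\kappa}\quad(i\ne S),\qquad \frac{t_S}{g_S}\to\frac{2u}{k},
$$

where the second limit uses $p_{SS}\to1$ and $c_{SS}\to u/h$.

The product in (10) now gives $\pi_{Ss}\sim(\kappa g_S/d_S)\,e^{-kL_s}$. These probabilities sum to one, so $g_S\sim d_S/(\kappa Z)$. Since $\kappa=k/A$, this proves the formulas for $\pi_{Ss}$ and $t_S$ in (15). They imply

$$
\frac1{t_S}\sum_s\pi_{Ss}L_s=O\Big(\sum_sL_se^{-kL_s}\Big)\to0. \tag{17}
$$

Averaging (13) with the weights $\pi_{Ss}$, and using $t_S\to\infty$, therefore gives $M\sim t_S$.

By (13) again, $\gamma_{Ss}\sim M$ holds exactly when $L_s/t_S\to0$. Since $t_S$ is of order $1/Z$, and $Z$ is of order $e^{-kL_{\min}}$, this is the stated condition.

Basnarkov's expression for the common CMFPT, with visit counts taken from the soma, is the double sum in (9) without the absorbing step. Absorbing steps contribute $O(\sum_s\pi_{Ss}L_s)$ to that sum. By (17), his expression is therefore asymptotic to $M$ as well.

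The condition $L_se^{-kL_{\min}}\to0$ holds for all synapses if the segment lengths grow in fixed proportions. It fails, for example, for the farther synapse of a soma with two terminal segments of lengths $l$ and $e^{2kl}/k$.

#### 2.5.2 Anterograde dominance regime

Let $\alpha>\beta$. The soma now has a favored exit too, so (16) bounds every $t_i$. Substituting (7) into (10) gives (14) and completes the proof of the main result. ∎

In particular, if $l_{\min}\ge l_0$ is the shortest segment length, then $n_s\le L_s/l_{\min}$, and so

$$
\gamma_{Ss}=S_{\rm ant}L_s\,\big[1+O(1/l_{\min})\big]
$$

uniformly over trees of any size with degrees at most $\Delta$.

## 3 Numerical examples

We evaluate the formulas at the values that Basnarkov takes from Song et al. (2018): $\lambda=4.4\ \mathrm{s}^{-1}$, $\mu=12.5\ \mathrm{s}^{-1}$ and $v=1\ \mu\mathrm{m/s}$. For his single-segment example, with $l=5\ \mu\mathrm m$ and $(\alpha,\beta)=(0.2,0.8)$, equations (6) and (8) give $c^l\approx9.53$ s and $\overline c^{\,l}\approx10.58$ s. The difference is exactly $1.056$ s.

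For $(\alpha,\beta)=(0.51,0.53)$, one finds $k=0.088\ \mu\mathrm m^{-1}$ and $S_{\rm ret}\approx64.889\ \mathrm{s}/\mu\mathrm m$. Exchanging the two probabilities gives $S_{\rm ant}=64.896\ \mathrm{s}/\mu\mathrm m$. The slopes nearly coincide, so on long segments the regimes differ mainly through the intercept, whose asymptotic value is about $753\,d_S/Z$ seconds. This is consistent with the large retrograde intercepts of Basnarkov's linear fits.

For these parameters and $\Delta=3$, the sufficient length $l_0$ chosen in the proof exceeds $100\ \mu\mathrm m$, and no attempt was made to optimize it. For shorter segments, (10)–(12) remain exact. They give the probabilities and CMFPTs for all synapses by one pass towards the soma and one pass away from it.

## 4 Conclusions

The segment quantities all follow from the transforms (3), and both long-segment regimes follow from the path sum (10) and the bound (16). Under anterograde dominance, every node adds only a bounded delay to the traversal times. Under retrograde dominance, the soma is the single exception. The cargo returns to it many times before leaving for good, and the mean time spent on these returns is the same for every destination.
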